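\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\MTE}{\mathrm{MTE}_m}

\begin{document}

\title{The Complexity of M-Tensor Equations\\ with a Constant Term of Mixed Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of finding an approximate real solution of the M-tensor equation $\A x^{m-1}=b$ when no sign condition is imposed on $b$. Let $\A=\I-\B$, where $\B\ge0$ has row sums at most $\theta<1$. For odd $m$ the problem is solvable in polynomial time. For even $m\ge4$ a real solution always exists, but the problem is PPAD-complete, already for $b=(1,-1,0,\ldots,0)^T$. We locate the threshold: unless $\mathrm{PPAD}=\mathrm{FP}$, the best relative residual $r$ attainable in polynomial time satisfies $r/(1-r)\asymp\theta^{(m-1)/(m-2)}/(1-\theta)$, with absolute constants. For symmetric tensors of even order the problem is CLS-complete, and so is finding a stationary point of $\frac14\sum z_i^4$ plus a cubic polynomial. Finally, we give a Newton method for symmetric equations of even order with a randomly perturbed constant term. It enters its quadratic phase after polynomially many steps. Without symmetry, the problem stays hard for a uniformly random constant term.
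\end{abstract}

{\bf AMS} 65H10, 15A69, 68Q17, 90C60

\section{Introduction}

We study the real solutions of the tensor equation, or multilinear system,
\begin{equation}\label{eq}
F(x)=\A x^{m-1}-b=0.
\end{equation}
Here $b\in\R^n$, $\A=(a_{i_1\ldots i_m})$ is a real tensor of order $m$ and dimension $n$, and
\[
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},
\qquad \A x^m=x^T\A x^{m-1}.
\]

The order $m\ge3$ is fixed, and we put $d=m-1$. The maximum norm is written $\|\cdot\|$, and the Euclidean and spectral norms are written $\|\cdot\|_2$. The vector of ones is $\e$, the coordinate vectors are $\e_i$, and $x^{[\alpha]}=(x_1^\alpha,\ldots,x_n^\alpha)^T$. Odd roots of negative numbers are taken to be real.

\begin{definition}
Let $\I$ be the diagonal tensor with $\I x^{m-1}=x^{[m-1]}$.
\begin{itemize}
\item $\A$ is symmetric if permuting the indices does not change its entries. In that case $\nabla(\A x^m)=m\A x^{m-1}$.
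\item $\A$ is a strong M-tensor \cite{DQW,ZQZ} if $\A=s\I-\B$, where $\B\ge0$ entrywise and $s$ exceeds the spectral radius of $\B$.
\item $\A$ is $\theta$-dominant, where $0<\theta<1$, if $\A=\I-\B$ with $\B\ge0$ and $\B\e^{m-1}\le\theta\e$.
\end{itemize}
\end{definition}

A $\theta$-dominant tensor is a strong M-tensor. Conversely, every strong M-tensor admits a vector $u>0$ with $\A u^{m-1}>0$ \cite{DQW}. Given $u$, a positive rescaling of the unknowns and the equations makes the tensor $\theta$-dominant for some $\theta$.

\begin{definition}
The input of the problem $\MTE$ consists of rational numbers $\theta,\epsilon\in(0,1)$, a rational $\theta$-dominant tensor of order $m$ and a rational vector $b$, all written in binary. The task is to return a rational $x$ with $\|F(x)\|\le\epsilon$, or to report correctly that (\ref{eq}) has no real solution.
\end{definition}

Polynomial time thus includes polynomial dependence on $\log(1/\epsilon)$. The class of search problems solvable in polynomial time is FP. The class PPAD \cite{Pap} captures the computation of approximate Brouwer fixed points. Its subclass CLS captures the problems solved by gradient descent \cite{FGHS1}. Neither is believed to equal FP. We need one complete problem for each.

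\begin{definition}\label{def:pc}
\mbox{}
\begin{itemize}
\item An instance of {\sc Pure-Circuit} is a finite set of nodes and gates in which every node is the output of exactly one gate. Cycles are allowed. A solution gives each node a value in $\{0,1,\bot\}$ according to the following rules.
\begin{itemize}
\item A NOR gate has inputs $u,v$ and output $w$. If both inputs are $0$, then $w$ is $1$. If some input is $1$, then $w$ is $0$.
\item A PURIFY gate has input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If $u$ is in $\{0,1\}$, then both outputs equal $u$.
\end{itemize}
\item A point $u\in[-R,R]^n$ is an $\epsilon$-KKT point of a function $Q$ on this cube if, for all $i$,
\[
u_i>-R\ \Rightarrow\ \partial_iQ(u)\le\epsilon,\qquad
u_i<R\ \Rightarrow\ \partial_iQ(u)\ge-\epsilon.
\]
\end{itemize}
\end{definition}

The next theorem collects the complexity results that our proofs use. In each item $\epsilon$ is given in binary.

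\begin{theorem}\label{th:known}
\mbox{}
\begin{itemize}
\item[{\rm(i)}] {\rm(\cite{DFHM})} {\sc Pure-Circuit} is PPAD-complete.
\item[{\rm(ii)}] {\rm(\cite{FGHS1,FGHS2})} Finding an $\epsilon$-KKT point of a rational polynomial of fixed degree on a cube is in CLS. It is CLS-complete for quadratic polynomials on $[-1,1]^n$.
\item[{\rm(iii)}] {\rm(\cite{EY})} Consider a family of self-maps $P$ of rational cubes that are computable in polynomial time and have Lipschitz constants of polynomial bit length. Finding $x$ with $\|x-P(x)\|\le\epsilon$ is in PPAD.
\item[{\rm(iv)}] {\rm(\cite[Section 4.3]{GLS})} Consider a family of convex functions on rational cubes that can be evaluated to any number of digits in polynomial time and are H\"older continuous, with a fixed exponent and constants of polynomial bit length. They can be minimized to within $\epsilon$ in polynomial time.
\end{itemize}
\end{theorem}

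Ding and Wei \cite{DW} proved that (\ref{eq}) has exactly one positive solution when $\A$ is a strong M-tensor and $b>0$. That solution can be computed by their splitting methods, by the homotopy method of Han \cite{Han}, and by the Newton method of He, Ling, Qi and Zhou \cite{HLQZ}. Li, Guan and Xu \cite{LGX} passed from $b>0$ to $b\ge0$. They removed the zero components of a solution by a combinatorial test and applied a Newton method in the variable $y=x^{[m-1]}$. See also \cite{LXG,Guo}.

The case that remains is a constant term with entries of both signs. Several methods accept such data, among them those of Li, Xie and Xu \cite{LXX}, of Li, Guan and Wang \cite{LGW}, and of Liang, Zheng and Zhao \cite{LZZ}. To our knowledge, no polynomial bound is known for any method on the whole class. Nor was an obstruction known. The NP-hardness results of Hillar and Lim \cite{HL} concern tensors without the M-structure, and for an M-matrix the signs of $b$ do not affect the cost.

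The aim of this paper is to settle this case. The answer depends on the parity of the order and on symmetry. Put
\begin{equation}\label{tau}
\tau=\frac{\theta^{(m-1)/(m-2)}}{1-\theta},\qquad \phi(t)=\frac{t}{1+t}.
\end{equation}
\begin{itemize}
\item For odd $m$, the problem $\MTE$ is in FP (Theorem \ref{th:odd}).
\item For even $m$, a few steps of a splitting method give the residual $\phi(8\tau)\|b\|$, while reaching $\phi(\tau/10)\|b\|$ is PPAD-complete. This holds for every rational $\theta$ (Theorems \ref{th:split} and \ref{th:ppad}).
\item For even $m$ and symmetric $\A$, the problem is CLS-complete, however small $\theta$ is (Theorem \ref{th:cls}).
\item For even $m$ and random $b$, every symmetric strong M-tensor equation is solved with high probability by polynomially many gradient steps and $O(\log\log(1/\epsilon))$ Newton steps (Theorem \ref{th:newton}). Nonsymmetric equations remain hard (Theorem \ref{th:random}).
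\end{itemize}
Both completeness results hold with $b=\e_1-\e_2$, so a single negative entry is enough. As an illustration, the tensors in Problems 1 and 4 of \cite{LGX} are multiples of $\theta$-dominant tensors with $\theta=100/101$. For $b\ge0$ they are solved there to residual $10^{-10}$ in about ten iterations. At the same $\theta$ and any even order, it is PPAD-complete to find $x$ with $\|F(x)\|\le0.9\,\|F(0)\|$.

We now indicate the origin of the tools. The odd case is included to complete the classification. It combines an absolute value argument with the maximal element characterization of \cite{LGW} and with convex programming, which was applied to posynomial systems in \cite{AABG}. Simulating {\sc Pure-Circuit} by noisy threshold gates is the method of \cite{DFHM}. The work here is to do so with nonnegative coefficients, with prescribed row sums, and at the largest possible order of noise.

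The CLS-hard polynomial problems of \cite{FGHS2,APY} have box constraints. The hardness results that we know for unconstrained stationary points concern functions given by circuits or oracles \cite{HZ}, or classes that are not assumed to be coercive \cite{AH}. We replace the box by a chain of Rosenbrock terms, and show that the chain creates no spurious stationary points. The random model is that of smoothed analysis \cite{ST}. Random linear terms were used to isolate global optima in \cite{BV}, and random perturbations of gradient descent were used in \cite{JGNKJ}.

Section 2 contains the basic bounds and the tractable cases. Section 3 finds the attainable accuracy for even order. Section 4 treats symmetric tensors in the worst case, and Section 5 presents the Newton method.

\section{Properties of M-Tensor Equations}

In this section $\A=\I-\B$ is $\theta$-dominant, so that $\|\B x^{m-1}\|\le\theta\|x\|^d$ for all $x$. We begin with a bound on approximate solutions.

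\begin{lemma}\label{lm:bound}
Suppose that $\|F(x)\|\le\epsilon$, or that $x\ge0$ and $F(x)\le\epsilon\e$. Then
\[
\|x\|^d\le\frac{\|b\|+\epsilon}{1-\theta}.
\]
\end{lemma}
\begin{proof}
In either case, a row $i$ with $|x_i|=\|x\|$ gives $\|x\|^d\le\theta\|x\|^d+\|b\|+\epsilon$.
\end{proof}

The substitution $y=x^{[m-1]}$ of \cite{LGX} accounts for the tractable cases.

\begin{theorem}\label{th:odd}
If $m$ is odd, then $\MTE$ is in FP. If $m$ is even, the same holds for the instances with $b\ge0$ or $b\le0$.
\end{theorem}
\begin{proof}
For $y\ge0$ let $f(y)=F(y^{[1/d]})$. Each $f_i(y)$ equals $y_i-b_i$ minus a nonnegative combination of geometric means. Hence $f_i$ is convex, and $f_i(y)-y_i$ is nonincreasing in every variable. Consider the condition
\begin{equation}\label{sub}
f(y^*)\le0\quad\mbox{for some }y^*\ge0.
\end{equation}
If $b\ge0$, it holds with $y^*=0$. If $m$ is even, the case $b\le0$ reduces to this one by $x\mapsto-x$. If $m$ is odd and $x$ is any real solution, then $d$ is even and
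\[
|x|^{[d]}=x^{[d]}=b+\B x^{m-1}\le b+\B|x|^{m-1},
\]
so (\ref{sub}) holds with $y^*=|x|^{[d]}$. It is therefore enough to find an approximate solution whenever (\ref{sub}) holds.

Put $Y=1+(\|b\|+1)/(1-\theta)$ and
\[
\Psi(y)=-\e^Ty+\frac{nY+1}{\epsilon}\max\{0,f_1(y),\ldots,f_n(y)\}.
\]
By Theorem \ref{th:known}(iv), we can compute a point $\hat y$ that minimizes $\Psi$ on $[0,Y]^n$ to within $\epsilon/2$. Assume (\ref{sub}). Lemma \ref{lm:bound} places $y^*$ in this cube, and $\Psi(y^*)\le0$. It follows that $f(\hat y)\le\epsilon\e$, and then that $\|\hat y\|\le Y-1$. If $f_i(\hat y)<-\epsilon$ for some $i$, the point $\hat y+\epsilon\e_i$ lies in the cube and lowers $\Psi$ by at least $\epsilon$, which is impossible. Thus $\|f(\hat y)\|\le\epsilon$.

Round $\hat y^{[1/d]}$ to a rational $x$ with $\|F(x)-f(\hat y)\|\le\epsilon$. Return $x$ if $\|F(x)\|\le2\epsilon$, and otherwise report that there is no real solution. Running this procedure with $\epsilon/2$ in place of $\epsilon$ proves the theorem.
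\end{proof}

For even order, solvability is never in question.

\begin{proposition}\label{pr:member}
Let $m$ be even. Then {\rm(\ref{eq})} has a real solution for every $b$, and $\MTE$ is in PPAD. Its restriction to symmetric tensors is in CLS.
\end{proposition}
\begin{proof}
Let $R=(\|b\|+2)/(1-\theta)$. On the cube $[-R,R]^n$, the map $F$ has Lipschitz constant $\ell=2dR^{d-1}$, and
\begin{equation}\label{face}
x_i=\pm R\quad\Rightarrow\quad \pm F_i(x)\ge(1-\theta)R^d-\|b\|\ge2.
\end{equation}
Let $P(x)$ be the projection of $x-F(x)$ onto the cube, and suppose that $\|x-P(x)\|\le\epsilon/\ell$. If $x_i-F_i(x)>R$, then $F_i(x)<0$ and $x_i\ge R-1/\ell$, contrary to (\ref{face}). The lower faces are excluded in the same way. Hence $F(x)=x-P(x)$. Brouwer's theorem and Theorem \ref{th:known}(iii) give the first two claims.

If $\A$ is symmetric, $F$ is the gradient of $\frac1m\A x^m-b^Tx$. By (\ref{face}), every $\epsilon$-KKT point of this polynomial is interior to the cube, so it satisfies $\|F(x)\|\le\epsilon$. Now apply Theorem \ref{th:known}(ii).
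\end{proof}

\section{The Attainable Accuracy for M-Tensor Equation (\ref{eq}) of Even Order}

From now on $m\ge4$ is even, so $d\ge3$ is odd. We first analyze the simplest splitting method, of the kind used in \cite{DW,LXX}.

\begin{algorithm}\label{al:split} ({\bf Splitting Method})
\begin{itemize}
\item[] {\bf Initial.} Set $x_0=0$ and $k=0$.
\item[] {\bf Step 1.} Compute $x_{k+1}=(b+\B x_k^{m-1})^{[1/d]}$.
\item[] {\bf Step 2.} Increase $k$ by one and return to Step 1.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{th:split}
Let $\A$ be $\theta$-dominant and $b\ne0$. For some $k=O(\log\log(4/\theta))$, Algorithm {\rm\ref{al:split}} satisfies $\|F(x_k)\|<\phi(8\tau)\|b\|$.
\end{theorem}
\begin{proof}
By homogeneity we may take $\|b\|=1$. Let $y_k=x_k^{[d]}$ and $Y=1/(1-\theta)$. By induction $\|y_k\|\le Y$. The residuals $r_k=\|F(x_k)\|=\|y_k-y_{k+1}\|$ satisfy $r_0=1$ and $r_1\le\theta$.

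Suppose that $\tau>1/8$. Since $\tau\le\theta/(1-\theta)$, we have $\theta>1/9$, and so $\theta^{1/(d-1)}>1/3$. Therefore
\[
r_1\le\theta=\phi\Big(\frac{\theta}{1-\theta}\Big)<\phi(3\tau).
\]

Suppose that $\tau\le1/8$. A product of $d$ components of $y_k$ differs from the same product for $y_{k+1}$ by at most $dY^{d-1}r_k$. For real $u,v$ we have $|u^{1/d}-v^{1/d}|\le2^{1-1/d}|u-v|^{1/d}$. Hence
\[
r_{k+1}=\|\B x_k^{m-1}-\B x_{k+1}^{m-1}\|\le\theta\,2^{1-1/d}(dY^{d-1}r_k)^{1/d}=\bar r^{\,1-1/d}r_k^{1/d},
\]
where $\bar r=2d^{1/(d-1)}\tau$. It follows that $r_k\le\bar r^{\,1-d^{-k}}$. Since $\theta^{3/2}\le\bar r\le2\sqrt3\,\tau$, we get $r_k\le3.5\tau$ after $O(\log\log(4/\theta))$ steps. Finally, $4\tau\le\phi(8\tau)$.
\end{proof}

Both estimates leave room for rounding the roots, so this accuracy is attained in polynomial time. The rest of the section shows that it is optimal up to the constant in front of $\tau$.

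Fix a rational $\theta\in(0,1)$ and an instance of {\sc Pure-Circuit}. Put
\[
s=\theta^{1/(d-1)},\qquad H=\frac{3}{\theta(1-\theta)},\qquad K=\lceil\log_2H\rceil+4.
\]
Note that $s^d=\theta s=(1-\theta)\tau$ and $1/s\le H$.

A \emph{signal} is a node of the circuit, one of two extra symbols $w_+,w_-$, or an extra symbol $w'$ attached to the output $w$ of a NOR gate. The unknowns are $x_1=p$, $x_2=q$, and $x_{w,1},\ldots,x_{w,K}$ for each signal $w$. We abbreviate $x_{w,K}$ to $x_w$. The components of $\A x^{m-1}$ are
\begin{equation}\label{rows}
\begin{gathered}
p^d-\theta p^d,\qquad q^d-\theta q^d,\\
x_{w,1}^d-\theta\,\ell_w(x),\qquad x_{w,k}^d-\theta p^{d-1}x_{w,k-1}\quad(2\le k\le K).
\end{gathered}
\end{equation}
The forms $\ell_w$ are as follows.
\begin{itemize}
\item For the two extra symbols, $\ell_{w_+}=p^d$ and $\ell_{w_-}=p^{d-2}q\,x_{w_+}$.
\item For a NOR gate with inputs $u,v$ and output $w$,
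\[
\ell_{w'}=\tfrac13p^{d-1}(x_u+x_v+x_{w_+}),\qquad \ell_w=p^{d-2}q\,x_{w'}.
\]
\item For a PURIFY gate with input $u$ and outputs $v,w$,
\[
\ell_v=\tfrac13p^{d-1}(2x_u+x_{w_+}),\qquad \ell_w=\tfrac13p^{d-1}(2x_u+x_{w_-}).
\]
\end{itemize}
Each $\ell_w$ has degree $d$ and nonnegative coefficients with sum one. Thus $\A$ is rational and $\theta$-dominant, and it can be built in polynomial time.

At the accuracy of interest, the sizes of $p$ and $q$ may be almost undetermined. We use only their signs and a crude bound on their ratio. The $K$ unknowns of a signal restore it to a standard size, as the following lemma shows.

\begin{lemma}\label{lm:chain}
Let $0\le\eta\le0.1$, and suppose that $|\xi_k^d-\xi_{k-1}|\le\eta$ for $1\le k\le K$.
\begin{itemize}
\item[{\rm(i)}] We have $|\xi_K|\le1.05+|\xi_0|/(81H)$.
\item[{\rm(ii)}] If $|\xi_0|\ge\max\{2\eta,1/(2H)\}$, then $\xi_K$ has the sign of $\xi_0$ and $|\xi_K|\ge0.9$.
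\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $u_k=\max\{|\xi_k|-1,0\}$. Then $1+3u_k\le(1+u_k)^d\le1.1+u_{k-1}$. Hence $u_K\le0.05+3^{-K}u_0$, and $3^K\ge81H$.

(ii) We may assume that $\xi_0>0$. While $2\eta\le\xi_{k-1}\le1/4$, we have
\[
\xi_k\ge(\xi_{k-1}/2)^{1/3}\ge2\xi_{k-1}.
\]
So $\xi_k\ge1/4$ for some $k\le\lceil\log_2H\rceil$. From then on we use $\xi_k\ge\min\{1,\xi_{k-1}-0.1\}^{1/3}$. The next four terms are at least $0.5$, $0.7$, $0.83$ and $0.9$, and the last bound persists.
\end{proof}

\begin{lemma}\label{lm:decode}
Suppose that $p>0>q$, that $1/H\le|q|/p\le H$, and that
\begin{equation}\label{noise}
|(\A x^{m-1})_i|\le\frac{s^d}{10}\min\{p^d,|q|^d\}\qquad\mbox{for all }i\ge3.
\end{equation}
Give a node $w$ the value $1$ if $x_w\ge0.9sp$, the value $0$ if $x_w\le-0.9sp$, and the value $\bot$ otherwise. Then these values solve the {\sc Pure-Circuit} instance.
\end{lemma}
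\begin{proof}
Put $\gamma=|q|/p$ and $\eta=\min\{1,\gamma^d\}/10$, so that $\eta\le\min\{1,\gamma\}/10$. Define
\[
\xi_{w,0}=\frac{\theta\ell_w(x)}{(sp)^d},\qquad \xi_{w,k}=\frac{x_{w,k}}{sp}\quad(1\le k\le K),\qquad \xi_w=\xi_{w,K}.
\]
Divide (\ref{noise}) by $(sp)^d$ and use $s^d=\theta s$. We find that every sequence $\xi_{w,0},\ldots,\xi_{w,K}$ satisfies the hypothesis of Lemma \ref{lm:chain}. In the three cases of the construction, the initial terms are
\[
\begin{array}{ll}
\xi_{w_+,0}=1/s, & \xi_{w_-,0}=-\gamma\xi_{w_+},\\[2pt]
\xi_{w',0}=(\xi_u+\xi_v+\xi_{w_+})/3,\quad & \xi_{w,0}=-\gamma\xi_{w'},\\[2pt]
\xi_{v,0}=(2\xi_u+\xi_{w_+})/3, & \xi_{w,0}=(2\xi_u+\xi_{w_-})/3.
\end{array}
\]

Let $M$ be the maximum of $1$ and all the $|\xi_w|$. Every initial term has modulus at most $HM$. Lemma \ref{lm:chain}(i) gives $M\le1.05+M/81$, and so $M<1.1$. Part (ii) applies to every initial term of modulus at least $0.2$, and to every one of modulus at least $0.9\gamma$. In particular $\xi_{w_+}\ge0.9$ and $\xi_{w_-}\le-0.9$.

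Consider a NOR gate. If an input has value $1$, then $\xi_{w',0}\ge(0.9-1.1+0.9)/3>0.2$. Hence $\xi_{w'}\ge0.9$ and $\xi_w\le-0.9$. If both inputs have value $0$, then $\xi_{w',0}\le(-1.8+1.1)/3<-0.2$, and so $\xi_w\ge0.9$.

Consider a PURIFY gate. Since $\xi_{v,0}-\xi_{w,0}\ge0.6$, one of these two terms has modulus at least $0.3$. The corresponding output lies in $\{0,1\}$. If $|\xi_u|\ge0.9$, both terms have the sign of $\xi_u$ and modulus at least $(1.8-1.1)/3>0.2$. Then both outputs have the value of $u$.
\end{proof}

For rational $x$, these values can be computed exactly by comparing $(d-1)$th powers. We can now prove the main lower bound.

\begin{theorem}\label{th:ppad}
Fix an even $m\ge4$ and a rational $\theta\in(0,1)$. Given a $\theta$-dominant tensor and a vector $b$, it is PPAD-complete to find a real $x$ with
\[
\|\A x^{m-1}-b\|\le\phi(\tau/10)\,\|b\|.
\]
This remains true when $b=\e_1-\e_2$ and each equation has at most three monomials in $\B x^{m-1}$. In particular, $\MTE$ is PPAD-complete.
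\end{theorem}
\begin{proof}
Membership is Proposition \ref{pr:member}. For hardness, take the tensor (\ref{rows}) and $b=\e_1-\e_2$. Let $\epsilon=\phi(\tau/10)$, so that $\epsilon=(1-\epsilon)\tau/10$. If $\|F(x)\|\le\epsilon$, the first two equations show that
\[
p^d,\ -q^d\in\Big[\frac{1-\epsilon}{1-\theta},\ \frac{1+\epsilon}{1-\theta}\Big].
\]
Thus $p>0>q$. Both $|q|/p$ and its inverse are at most $(1+\epsilon)/(1-\epsilon)=1+\tau/5\le H$. For $i\ge3$ we have
\[
|(\A x^{m-1})_i|\le\epsilon=\frac{s^d}{10}\cdot\frac{1-\epsilon}{1-\theta}\le\frac{s^d}{10}\min\{p^d,|q|^d\}.
\]
Lemma \ref{lm:decode} and Theorem \ref{th:known}(i) finish the proof.
\end{proof}

\begin{remark}
For $\theta=100/101$ we have $\tau\ge101\,\theta^{3/2}>99$, so $\phi(\tau/10)>0.9$. This is the example in the introduction. The reducibility of (\ref{rows}) plays no role. Indeed, replace $\B$ by $(1-t)\B$ and add $t\theta n^{-d}$ to every entry. By Lemma \ref{lm:bound}, the residual of an approximate solution changes by at most $4t/(1-\theta)$. So hardness holds for entrywise positive $\B$ at every smaller fixed tolerance.
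\end{remark}

The same tensors are hard for typical constant terms.

\begin{theorem}\label{th:random}
Fix an even $m\ge4$ and a rational $\theta\in[0.97,1)$. Suppose that a randomized polynomial-time algorithm has the following property for every $\theta$-dominant tensor: when $b$ is uniform on $[-1,1]^n$, it finds $x$ with $\|F(x)\|\le0.1$ with probability at least $1/2$. Then every problem in PPAD can be solved in randomized polynomial time.
\end{theorem}
\begin{proof}
Take the direct sum of $25$ copies of (\ref{rows}), and generate the digits of $b$ as the algorithm reads them. Call a copy good if the entries of $b$ in its first two rows are at least $1/2$ and at most $-1/2$, respectively. The probability that no copy is good is $(15/16)^{25}<1/4$.

Suppose that $\|F(x)\|\le0.1$. In a good copy, $(1-\theta)p^d$ and $-(1-\theta)q^d$ lie in $[0.4,1.1]$. Since $\tau\ge30$, the right side of (\ref{noise}) is at least $0.04\tau\ge1.2$. The left side is at most $1.1$. So with probability at least $1/4$, Lemma \ref{lm:decode} yields a solution of the circuit from some copy. Solutions can be checked, and the experiment can be repeated.
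\end{proof}

\section{The Symmetric Case}

When $\A$ is symmetric, $F$ is the gradient of a coercive polynomial. Gradient descent then reaches residual $\epsilon$ in a number of steps polynomial in $n$, $1/(1-\theta)$ and $1/\epsilon$; see Lemma \ref{lm:descent} below. We show that $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ unless $\mathrm{CLS}=\mathrm{FP}$.

Let $\mathrm{STAT}_m$ denote the following problem. Given $\eta\in(0,1]$ in binary and a rational polynomial
\begin{equation}\label{E}
E(z)=\frac1m\sum_iz_i^m-g(z),\qquad g(z)=\sum_{1\le|\alpha|\le m-1}g_\alpha z^\alpha,
\end{equation}
find $z$ with $\|\nabla E(z)\|\le\eta$. With $C=1+m\sum|g_\alpha|$, we have
\begin{equation}\label{gradg}
\|\nabla g(z)\|\le C\max\{1,\|z\|\}^{m-2}.
\end{equation}

\begin{lemma}\label{lm:embed}
For every rational $\theta\in(0,1)$, the problem $\mathrm{STAT}_m$ reduces in polynomial time to $\MTE$ with a symmetric $\theta$-dominant tensor and $b=\e_1-\e_2$.
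\end{lemma}
\begin{proof}
Let $\pi_\alpha(p,q)$ be $p^{m-|\alpha|}$ if $g_\alpha\ge0$, and $p^{m-|\alpha|-1}q$ otherwise. Then
\[
\tilde g(p,q,z)=\sum_\alpha|g_\alpha|\pi_\alpha(p,q)z^\alpha
\]
is a form of degree $m$ with nonnegative coefficients, and $\tilde g(1,-1,z)=g(z)$. Put
\[
t=\frac{\theta\eta}{2m(3C)^m},\qquad \epsilon=t^m.
\]
Write $x=(p,q,w)$. Let $\B\ge0$ be the symmetric tensor for which $\B x^{m-1}$ is the gradient of $x\mapsto\tilde g(tp,tq,w)$. Every $\pi_\alpha$ has positive degree, so the row sums of $\B$ are at most $Ct\le\theta$. Note also that $5Ct\le1/(2m)$.

Suppose that $\|F(x)\|\le\epsilon$. Lemma \ref{lm:bound}, with $Ct$ in place of $\theta$, gives $\|x\|^d\le4$. The first two equations then give $|p^d-1|\le5Ct$ and $|q^d+1|\le5Ct$. The same bounds follow for $|p-1|$ and $|q+1|$. Therefore
\[
|\pi_\alpha(p,q)-\pi_\alpha(1,-1)|\le(1+5Ct)^m-1\le10mCt\le1.
\]
Put $z=w/t$ and $Z=\max\{1,\|z\|\}$. The last estimate implies
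\[
\|\nabla_z\tilde g(p,q,z)-\nabla g(z)\|\le10mCt\cdot CZ^{m-2}.
\]
Since $\tilde g(tp,tq,w)=t^m\tilde g(p,q,z)$, the remaining equations, divided by $t^d$, read
\[
\|z^{[d]}-\nabla_z\tilde g(p,q,z)\|\le t.
\]
Together with (\ref{gradg}), these give $\|z\|^{m-1}\le2CZ^{m-2}+1$, and so $Z\le3C$. Consequently
\[
\|\nabla E(z)\|\le t+10mC^2t(3C)^{m-2}\le2m(3C)^mt\le\eta.\qedhere
\]
\end{proof}

The next lemma removes the constraints from a quadratic program. Since every stationary point is an admissible answer, saddle points have to be controlled as well as minimizers.

\begin{lemma}\label{lm:quartic}
$\mathrm{STAT}_4$ is CLS-hard.
\end{lemma}
\begin{proof}
Let $Q$ be a quadratic polynomial with $Q(0)=0$, and let $\epsilon_0\in(0,1)$. By Theorem \ref{th:known}(ii), it suffices to recover an $\epsilon_0$-KKT point of $Q$ on $[-1,1]^n$. From the coefficients, compute $G\ge1$ such that $\nabla Q$ is $G$-Lipschitz and $\|\nabla Q(u)\|\le G\max\{1,\|u\|\}$. Put
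\[
\delta=\frac{\epsilon_0}{2G},\qquad \mu=\frac{\delta}{2G},\qquad \nu=\frac{\mu\epsilon_0}{4}.
\]
Let $K$ be the least positive integer with $2^K\delta\ge2K+2+\log_2(1/\nu)$, and put
\[
\eta=4^{-3K-3}\nu,\qquad \zeta=4^{K+1}\eta.
\]
Then $K=O(\log(1/\nu))$ and $(1-\delta)^{2^K}\le4^{-K-1}\nu$.

The unknowns are $z_{i,k}$ for $1\le i\le n$ and $0\le k\le K$. Set $z_{i,K+1}=0$ and $a=(z_{1,0},\ldots,z_{n,0})^T$, and define
\[
E(z)=\mu Q(a)+\frac14\sum_{i=1}^n\sum_{k=0}^K(z_{i,k}^2-z_{i,k+1})^2.
\]
This polynomial has the form (\ref{E}) and has polynomial size. Suppose that $\|\nabla E(z)\|\le\eta$. For a fixed $i$, write $z_k=z_{i,k}$ and $\lambda_k=z_k^2-z_{k+1}$. Then
\begin{align}
|z_0\lambda_0+\mu\,\partial_iQ(a)|&\le\eta,\label{st0}\\
|2z_k\lambda_k-\lambda_{k-1}|&\le2\eta\qquad(1\le k\le K).\label{stk}
\end{align}
We show in three steps that $\lambda_0$ acts as a multiplier for the constraint $|a_i|\le1$.

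\emph{Feasibility.} Suppose that $Z=\|z\|>1$. If this norm is attained at an unknown with $k\ge1$, then (\ref{stk}) gives
\[
\eta\ge Z^3+\tfrac12Z-\tfrac32Z^2=Z(Z-\tfrac12)(Z-1),
\]
so $Z-1\le2\eta$. If it is attained with $k=0$, then (\ref{st0}) gives $Z^3-Z^2\le\mu GZ+\eta$, so $Z-1\le\mu G+\eta$. In all cases
\begin{equation}\label{feas}
\|z\|\le1+\delta\le2.
\end{equation}

\emph{Sign.} Substituting $\lambda_{k-1}=z_{k-1}^2-z_k$ in (\ref{stk}) gives
\begin{equation}\label{pos}
z_k(1+2\lambda_k)\ge z_{k-1}^2-2\eta\ge-2\eta.
\end{equation}
If $\lambda_k\ge0$, this implies $2z_k\lambda_k\ge-2\eta$, and hence $\lambda_{k-1}\ge-4\eta$. If $\lambda_k<0$, then (\ref{stk}) and (\ref{feas}) give $\lambda_{k-1}\ge4\lambda_k-2\eta$. Starting from $\lambda_K=z_K^2\ge0$, downward induction yields
\begin{equation}\label{sign}
\lambda_k\ge-\tfrac43(4^{K-k}-1)\eta\ge-\zeta\qquad(0\le k\le K).
\end{equation}

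\emph{Complementarity.} Suppose that $|z_0|\le1-\delta$. For $k\ge1$, inequalities (\ref{pos}) and (\ref{sign}) give $z_k\ge-4\eta\ge-\zeta$. Also $z_k=z_{k-1}^2-\lambda_{k-1}\le z_{k-1}^2+\zeta$. Thus $|z_k|\le z_{k-1}^2+\zeta$. Since $4^K\zeta\le1$, induction gives
\[
|z_k|\le(1-\delta)^{2^k}+4^k\zeta.
\]
On the other hand, $|\lambda_{k-1}|\le4|\lambda_k|+2\eta$ and $\lambda_K\le2|z_K|$. Therefore
\begin{equation}\label{comp}
|\lambda_0|\le4^K(\lambda_K+\eta)\le2\cdot4^K(1-\delta)^{2^K}+4^{3K+2}\eta\le\nu.
\end{equation}

Now insert (\ref{feas}), (\ref{sign}) and (\ref{comp}) in (\ref{st0}). Since $\eta\le\nu$, $2\zeta\le\nu$ and $2\nu/\mu=\epsilon_0/2$, we obtain
\[
\begin{array}{ll}
|\partial_iQ(a)|\le\epsilon_0/2 & \mbox{if } |a_i|\le1-\delta,\\[2pt]
\mathrm{sign}(a_i)\,\partial_iQ(a)\le\epsilon_0/2\quad & \mbox{if } |a_i|>1-\delta.
\end{array}
\]
Let $u_i=a_i$ in the first case and $u_i=\mathrm{sign}(a_i)$ in the second. Then $\|u-a\|\le\delta$, so $\|\nabla Q(u)-\nabla Q(a)\|\le\epsilon_0/2$. Hence $u$ is an $\epsilon_0$-KKT point.
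\end{proof}

\begin{theorem}\label{th:cls}
Fix an even $m\ge4$ and a rational $\theta\in(0,1)$. The restriction of $\MTE$ to symmetric $\theta$-dominant tensors is CLS-complete, even when $b=\e_1-\e_2$. The problem $\mathrm{STAT}_m$ is CLS-complete as well.
\end{theorem}
\begin{proof}
In view of Proposition \ref{pr:member} and the last two lemmas, it remains to reduce $\mathrm{STAT}_4$ to $\mathrm{STAT}_m$ for $m\ge6$. Let $(E_4,\eta)$ be an instance of $\mathrm{STAT}_4$, with constant $C$ in (\ref{gradg}). Put
\[
E(z)=\frac1m\sum_iz_i^m+\Lambda E_4(z),\qquad \Lambda=\frac{2C^{m-1}}{\eta}.
\]
This polynomial has the form (\ref{E}). Suppose that $\|\nabla E(z)\|\le1$. If $|z_i|=\|z\|>C$, then $\partial_iE_4(z)$ has the sign of $z_i$, and so $|\partial_iE(z)|>1$. Hence $\|z\|\le C$, and $\|\nabla E_4(z)\|\le(1+C^{m-1})/\Lambda\le\eta$.
\end{proof}

\section{A Newton Method for M-Tensor Equation (\ref{eq}) with Random $b$}

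In contrast with Theorem \ref{th:random}, the hardness of symmetric equations disappears under a small random change of $b$. The tensor is not perturbed. In this section we count iterations in exact arithmetic.

\begin{assumption}\label{as}
The order $m\ge4$ is even. The tensor $\A$ is symmetric, its entries lie in $[-1,1]$, and $\A x^m\ge\omega\|x\|^m$ for all $x$, where $\omega\in(0,1]$ is given. The vector $b$ is uniformly distributed on a cube $\bar b+[-\sigma,\sigma]^n\subseteq[-1,1]^n$.
\end{assumption}

A symmetric strong M-tensor of even order is positive definite \cite{ZQZ}, so a positive multiple of it satisfies the assumption. If it is $\theta$-dominant, the inequality of arithmetic and geometric means gives $\B x^m\le\theta\sum x_i^m$, and one may take $\omega=1-\theta$.

For $\|c\|\le5$ let $E_c(x)=\frac1m\A x^m-c^Tx$. Its Hessian is $F'(x)$, whatever $c$ is. Put
\[
R_0=\frac{6n}{\omega},\qquad M=2(nR_0)^m,\qquad R=\frac{m(M+5n)}{\omega}.
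\]
From $\omega\|x\|^m\le x^T(\nabla E_c(x)+c)$ and $E_c(x)\ge\frac{\omega}{m}\|x\|^m-5n\|x\|$ we obtain
\begin{equation}\label{level}
\|\nabla E_c(x)\|_2\le1\ \Rightarrow\ \|x\|\le R_0\ \Rightarrow\ E_c(x)\le M\ \Rightarrow\ \|x\|\le R.
\end{equation}
Let $L\ge1$ bound $|E_c|$, $\|\nabla E_c\|_2$, $\|F'\|_2$ and the Euclidean Lipschitz constant of $F'$ on the cube $\|x\|\le R+1$, for all $\|c\|\le5$. Estimating term by term gives an explicit $L$ that is polynomial in $n/\omega$.

Fix a tolerance $\gamma\in(0,1]$. Starting from $x$, repeat the step $x\leftarrow x-\nabla E_c(x)/L$ as long as $\|\nabla E_c(x)\|_2>\gamma$. Denote the final point by $D(x,c)$.

\begin{lemma}\label{lm:descent}
Let $\|x\|\le R_0$ and $\|c\|\le5$. Then $x'=D(x,c)$ is reached within $4L^2/\gamma^2$ steps, $\|x'\|\le R_0$, and
\[
E_c(x)-E_c(x')\ge\tfrac12\gamma\|x'-x\|_2.
\]
\end{lemma}
\begin{proof}
A step from a point of the level set $\{E_c\le M\}$ has length at most one, so the bounds defining $L$ hold along it. It therefore lowers $E_c$ by at least $\|\nabla E_c\|_2^2/(2L)$, and ends in the level set. This decrease exceeds $\gamma^2/(2L)$, and it also exceeds $\gamma/2$ times the length of the step. Sum over the steps, and use $|E_c|\le L$ and (\ref{level}).
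\end{proof}

Newton's method needs a point where both the residual and the inverse Jacobian are under control. There may be exponentially many solutions, and the one approached by descent depends on $b$, so we cannot take a union bound over them. We let the constant term arrive at $b$ along a short random walk instead. A nearly singular Jacobian then causes a large expected loss of energy, and this can happen only at a small fraction of the steps.

\begin{algorithm}\label{al:newton} ({\bf Newton's Method})
\begin{itemize}
\item[] {\bf Initial.} Given $\delta\in(0,1)$, set
\[
\varrho=\frac{\delta\sigma}{3\sqrt n},\quad \lambda=\frac{\delta\varrho^2}{192n^2L},\quad \gamma=\frac{\lambda^2}{8L},\quad h=4\sqrt n\,\gamma,\quad T=\Big\lceil\frac{\varrho^2}{h^2}\Big\rceil.
\]
\item[] {\bf Step 1.} Let $S_0=0$. For $0\le k<T$, let $S_{k+1}=S_k$ if $\|S_k\|_2>1$. Otherwise obtain $S_{k+1}$ by adding one of the $2n$ vectors $\pm h\e_i$, chosen uniformly.
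\item[] {\bf Step 2.} Choose $J$ uniformly in $\{0,\ldots,T-1\}$, and let $c_k=b-S_J+S_k$.
\item[] {\bf Step 3.} Compute $x_0=D(0,c_0)$ and $x_k=D(x_{k-1},c_k)$ for $1\le k\le J$.
\item[] {\bf Step 4.} Starting from $z_0=x_J$, iterate $z_{j+1}=z_j-F'(z_j)^{-1}F(z_j)$.
\end{itemize}
\end{algorithm}

All random choices are independent of each other and of $b$. Since $h\le\varrho\le1$, we have $\|S_k\|_2\le2$, $\|c_k\|\le5$ and $Th^2\le2\varrho^2$. Since $c_J=b$, we have $\|F(z_0)\|_2\le\gamma$. Call a point $x$ \emph{bad} if $F'(x)$ has an eigenvalue in $(-\lambda,\lambda)$.

\begin{lemma}\label{lm:loss}
Let $\|c\|\le4$ and $\|\nabla E_c(x)\|_2\le\gamma$, and suppose that $x$ is bad. Then there is an index $i$ such that both vectors $c'=c\pm h\e_i$ satisfy
\[
E_{c'}(x)-E_{c'}(D(x,c'))\ge\frac{\gamma^2}{2\lambda}.
\]
\end{lemma}
\begin{proof}
Let $v$ be a unit eigenvector of the symmetric matrix $F'(x)$ for an eigenvalue in $(-\lambda,\lambda)$. Choose $i$ with $|v_i|\ge1/\sqrt n$, so that $|v^T(c'-c)|\ge4\gamma$. Put $r=\gamma/\lambda\le1$. For $\|x'-x\|_2\le r$, Taylor's formula gives
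\[
|v^T\nabla E_{c'}(x')|\ge4\gamma-\gamma-\lambda r-\tfrac12Lr^2=2\gamma-\tfrac1{16}\gamma>\gamma.
\]
So the descent cannot stop within distance $r$ of $x$. By Lemma \ref{lm:descent}, it lowers $E_{c'}$ by at least $\gamma r/2$.
\end{proof}

\begin{lemma}\label{lm:prob}
The point $z_0$ is bad with probability at most $\delta$.
\end{lemma}
\begin{proof}
The walk $S_k$ is a martingale with increments of length at most $h$. Hence $\mathbb E\|S_k\|_2^2\le2\varrho^2$ for all $k\le T$.

Consider first a modified experiment. The vector $c_0$ is uniform on $\bar b+[-\sigma,\sigma]^n$ and independent of $J$ and of the walk. We put $c_k=c_0+S_k$, and continue Step 3 up to $k=T$. Let
\[
\Delta_k=E_{c_{k+1}}(x_k)-E_{c_{k+1}}(x_{k+1})\ge0.
\]
Then
\[
E_{c_{k+1}}(x_{k+1})=E_{c_k}(x_k)-(S_{k+1}-S_k)^Tx_k-\Delta_k.
\]
The point $x_k$ is determined by $c_0,S_1,\ldots,S_k$, so the middle term has mean zero. Summing over $k$ gives $\sum_{k<T}\mathbb E\Delta_k\le2L$.

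Suppose that $x_k$ is bad and $\|S_k\|_2\le1$. With conditional probability $1/n$, the next increment uses the index in Lemma \ref{lm:loss}. Therefore
\[
\frac1T\sum_{k<T}\Pr\big(x_k\mbox{ is bad and }\|S_k\|_2\le1\big)\le\frac{4nL\lambda}{T\gamma^2}\le\frac{64n^2L\lambda}{\varrho^2}=\frac\delta3.
\]
Moreover $\Pr(\|S_k\|_2>1)\le2\varrho^2\le\delta/3$. So in the modified experiment, $x_J$ is bad with probability at most $2\delta/3$.

In the actual algorithm, conditionally on $J$ and the walk, $c_0$ is uniform on the same cube translated by $-S_J$. The total variation distance between the uniform laws on the two cubes is at most $\|S_J\|_1/(2\sigma)$. Hence the two joint laws of $c_0$, $J$ and the walk are at distance at most
\[
\frac{\sqrt n\;\mathbb E\|S_J\|_2}{2\sigma}\le\frac{\sqrt n\,\varrho}{\sigma}=\frac\delta3.
\]
In both experiments $x_J$ is the same function of these data, and the lemma follows.
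\end{proof}

We can now establish the complexity and the convergence rate of the method.

\begin{theorem}\label{th:newton}
Let Assumption {\rm\ref{as}} hold. The number of gradient steps in Algorithm {\rm\ref{al:newton}} is bounded by a polynomial in $n$, $1/\omega$, $1/\sigma$ and $1/\delta$. With probability at least $1-\delta$, the sequence $\{z_j\}$ is well defined, converges quadratically to a real solution of {\rm(\ref{eq})}, and satisfies
\[
\|F(z_j)\|_2\le4^{-2^j}\qquad\mbox{for all }j\ge0.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lm:descent}, there are at most $4TL^2/\gamma^2$ gradient steps. By Lemma \ref{lm:prob}, it remains to treat the case in which $z_0$ is not bad. Then $\|F'(z)^{-1}\|_2\le2/\lambda$ on the ball $\|z-z_0\|_2\le\lambda/(2L)$.

Put $u_j=2L\lambda^{-2}\|F(z_j)\|_2$, so that $u_0\le1/4$. As long as the iterates lie in this ball,
\[
\|z_{j+1}-z_j\|_2\le\frac{\lambda}{L}u_j,\qquad \|F(z_{j+1})\|_2\le\frac L2\|z_{j+1}-z_j\|_2^2,
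\]
and hence $u_{j+1}\le u_j^2$. By induction, $u_j\le4^{-2^j}$ and the total length of the steps is at most $\lambda/(3L)$. The iterates therefore stay in the ball and converge to a solution. The Jacobian is nonsingular there, so the convergence is quadratic.
\end{proof}

\begin{remark}
The parameters of Algorithm \ref{al:newton} were chosen to keep the proof short, and the method has not been tested numerically. Two questions are left open. One is the exact constant between $1/10$ and $8$ in the accuracy threshold. The other is whether a uniformly random $b$ makes nonsymmetric equations tractable when $\theta$ is small.
\end{remark}

\end{document}
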